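# One Stopping Time Yields the Greedy Matching Limit of Diagonal Tensor Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarotsky, Golikov and Gusev proved that gradient flow for the CP factorization of a diagonal tensor of order $\nu\ge3$ converges, as the initialization vanishes, to a staircase prescribed by a greedy bipartite matching. Their proof is an induction over the jumps, with a multi-stage analysis of each jump. We give a short, self-contained proof of the full theorem, for real and complex weights. It has no induction. We fix the final matching in advance and stop the flow if the coordinates outside it become too large. Until that time, each matched pair obeys its own nearly closed equation. The remaining coordinates satisfy a one-sided growth bound that holds even during jumps, and bounded convergence shows that the flow is never stopped early.

## 1 Introduction [Appendix A1]

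Gradient flow (GF) started from small weights often learns in stages, with long plateaus separated by abrupt drops in the loss (Jacot et al., 2021; Berthier, 2022). A natural way to analyze such a trajectory is to follow it from one drop to the next. This is costly, because the state after each drop must be known accurately enough to restart the argument.

Yarotsky, Golikov and Gusev (2026), cited below as YGG, carried out this program for canonical polyadic (CP) factorization of diagonal tensors. They attach a time to each pair consisting of a model component and a target component. Their main theorem says that GF learns the pairs selected by greedy matching of these times. It underlies their large-system loss curve and their analysis of complex modular addition.

We prove the same theorem without following the drops in order. The only combinatorial fact we need is that every rejected pair shares an endpoint with an earlier accepted pair. This fact determines, before the flow is run, a bound that the rejected coordinates should satisfy. We assume a slightly weaker bound and show that it improves itself.

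**Relation to prior work.** The theorem is due to YGG, and theirs is the only earlier proof we know. In other models, Ben Arous et al. (2024a,b) and Ren et al. (2025) read a greedy assignment off the initialization and show that the unassigned coordinates stay small. We use that strategy, together with the balance law and growth exponent for CP models found in Razin et al. (2021). Appendix A1 gives the details.

**Our contributions.**

- **A short proof at full strength.** Theorem 1 follows from an elementary lemma on the activation times and three lemmas on the stopped flow. The analytic tools are Grönwall's inequality, variation of constants and bounded convergence.
- **No loss of precision.** YGG carry an $O(\sigma^\nu)$ error through their induction, where $\sigma$ is the initialization scale. We need only $O(\sigma)$, and recover $O(\sigma^\nu)$ afterwards (Proposition 1).

## 2 Setup and activation clocks [Appendix A2]

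**Model and diagonal targets.** Fix $\mathbb K\in\{\mathbb R,\mathbb C\}$, integers $\nu\ge3$ and $p,H\ge1$, and numbers $\lambda_1,\dots,\lambda_p>0$. For each *mode* $a\in[\nu]$, let $(e_i^{(a)})_{i\in[p]}$ be an orthonormal basis of $\mathbb K^p$, and put $E_i=e_i^{(1)}\otimes\cdots\otimes e_i^{(\nu)}$. The target, model and loss are

$$
T=\sum_{i=1}^p\lambda_iE_i,\qquad
\widehat T=\sum_{k=1}^H u_k^{(1)}\otimes\cdots\otimes u_k^{(\nu)},\qquad
L=\tfrac12\|T-\widehat T\|_F^2 .
$$

As in YGG, $k$ labels an *atom*, $i$ labels a *sector*, and a pair $(k,i)$ is an *edge*. The weights follow

$$
\dot u_k^{(a)}=-\nabla_{u_k^{(a)}}L,\qquad u_k^{(a)}(0)=\sigma g_k^{(a)},
$$

where the $g_k^{(a)}$ are independent standard Gaussian vectors in $\mathbb K^p$. Over $\mathbb C$, the Gaussians are circularly symmetric, gradients are those of $\mathbb R^{2p}$, and inner products conjugate their first argument.

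Each edge has a coordinate vector and a rescaled version of it,

$$
x_{ki}=\big(\langle e_i^{(a)},u_k^{(a)}\rangle\big)_{a\in[\nu]}\in\mathbb K^\nu,\qquad y_{ki}=x_{ki}/\sigma .
$$

The initial values $g_{ki}=y_{ki}(0)$ are independent standard Gaussian vectors in $\mathbb K^\nu$ and do not depend on $\sigma$.

The *slow time* is $\theta=\sigma^{\nu-2}t$. A dot means $d/dt$ and a prime means $d/d\theta$, so $y_{ki}'=\sigma^{1-\nu}\dot x_{ki}$. Time arguments and time intervals always refer to slow time.

**Activation clocks.** For $z\in\mathbb K^\nu$, define

$$
P(z)=\prod_a z^{(a)},\qquad F(z)^{(a)}=\prod_{b\ne a}\overline{z^{(b)}} .
$$

The *isolated profile* of the edge $(k,i)$ is the solution of

$$
\zeta_{ki}'=\lambda_iF(\zeta_{ki}),\qquad \zeta_{ki}(0)=g_{ki}. \tag{1}
$$

Its maximal forward interval of existence is $[0,\tau_{ki})$, and $\tau_{ki}>0$ is the *clock* of the edge.

**Lemma 1 (Clocks).** *If $\tau_{ki}<\infty$, then $\operatorname{Re}P(\zeta_{ki}(\theta))\to+\infty$ as $\theta\uparrow\tau_{ki}$. Almost surely, all clocks are finite and pairwise distinct.*

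## 3 Gradient flow follows the greedy matching [Appendix A3]

**Greedy clock process.** Go through the edges from the smallest clock to the largest. *Accept* an edge if it shares neither its atom nor its sector with an edge already accepted, and *reject* it otherwise. Let $\mathcal M$ be the resulting matching and $\mathcal T_*$ the set of its clocks.

Write $\alpha_k$ for the clock of the accepted edge at atom $k$, and $\beta_i$ for the clock of the accepted edge at sector $i$. The value is $+\infty$ if there is no such edge. By construction,

$$
d_{ki}:=\min\{\alpha_k,\beta_i\}<\tau_{ki}\qquad\text{for every }(k,i)\notin\mathcal M. \tag{2}
$$

The sectors selected by time $\theta$, the limiting output and the limiting loss are

$$
\mathcal S(\theta)=\{i:\beta_i\le\theta\},\qquad
\widehat T_*(\theta)=\sum_{i\in\mathcal S(\theta)}\lambda_iE_i,\qquad
L_*(\theta)=\frac12\sum_{i\notin\mathcal S(\theta)}\lambda_i^2 .
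$$

Let $\widehat T^\sigma(\theta)$ and $L^\sigma(\theta)$ be the output and loss of GF at slow time $\theta$.

**Theorem 1 (Greedy matching limit; YGG, Theorem 1).** *For almost every initialization and every compact $K\subset[0,\infty)\setminus\mathcal T_*$,*

$$
\sup_{\theta\in K}\|\widehat T^\sigma(\theta)-\widehat T_*(\theta)\|_F\to0,
\qquad
\sup_{\theta\in K}|L^\sigma(\theta)-L_*(\theta)|\to0
\qquad(\sigma\to0). \tag{3}
$$

The following refinement is also contained in the estimates of YGG. We deduce it after proving the theorem.

**Proposition 1 (Error on the plateaus).** *In the setting of Theorem 1, both suprema in (3) are $O(\sigma^\nu)$.*

**Proof idea.** We stop the flow when $W=\sum_{(k,i)\notin\mathcal M}\|y_{ki}\|^2$ reaches a constant $B$ computed from the isolated profiles. Before that time the model is diagonal up to $O(\sigma)$ (Lemma 2). Each accepted edge can therefore be studied alone, and it switches on at its own clock (Lemma 3).

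For a rejected edge, the only term that can be large in slow time is a damping term. Thus $(\|y_{ki}\|^2)'$ is bounded above at all times, including during jumps. At each fixed time outside $\mathcal T_*$, the edge either follows its profile or has asymptotically stopped growing. By (2), it stops growing before its profile blows up. Integrating gives $W\le B-1+o(1)$, so the threshold is not reached (Lemma 4).

## 4 Discussion

**Why the jumps need not be separated.** Once the rejected coordinates are $O(\sigma)$, an accepted edge is insensitive to whether the other atoms are small, growing or fully grown. The proof in Appendix A3 uses only that $\mathcal M$ is a matching with finite clocks satisfying (2). It therefore also covers deterministic initializations with this property, even if several accepted edges jump at the same time.

**Limitations and open directions.** Like YGG, we keep $p$ and $H$ fixed, and we do not determine how small $\sigma$ must be as they grow. We do not describe the individual phases of the factors within a jump, which the theorem does not require. The two-dimensional blocks of real modular addition remain outside the argument, since several atoms must then share a block.

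---

## A1 Introduction: earlier proof and related work [Section 1]

### A1.1 The original proof

**Prior work.** Appendix A3 of YGG propagates four induction hypotheses through the accepted clocks, using eight lemmas and four propositions. Each step establishes stability of the learned atoms, crosses a plateau, and constructs an intermediate entrance scale by a diagonal argument. It then grows the new atom and locks all learned atoms to accuracy $O(\sigma^\nu)$. The last plateau is treated separately.

**Our contribution and differences.** We keep two mechanisms from YGG: the relaxation equation for the product of an atom's main coordinates, and the self-damping of its other coordinates. We derive each once, for the whole time interval. The new step is to close a single bound on the rejected coordinates by a one-sided estimate and bounded convergence. This removes the induction, the entrance scale, the analysis of individual phases and the separate last plateau.

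The identities and the scaling argument in Lemma 1 also come from YGG. We replace their integral formulas for the clocks by a differential inequality.

### A1.2 Greedy selection in other models

**Prior work.** Ben Arous et al. (2024a,b) show that a greedy maximum selection on the initial correlations governs recovery in multi-spiked tensor PCA. Ren et al. (2025) use this selection for shallow networks with orthogonal teacher directions, and decouple the selected pairs by controlling the irrelevant coordinates. Theirs is the closest precedent we know for the organization of our proof. It builds on the deflation analysis of Ge et al. (2021).

The balance law (6), its use to bound factor norms, and the exponent $2-2/\nu$ appear in Razin et al. (2021, Lemma 1 and Theorem 1). Property (2) is the familiar stability of a greedy matching; see Manne et al. (2016).

**Our contribution and differences.** These works concern other dynamics or other conclusions, and Theorem 1 is not a case of their results. We borrow the ideas just listed and prove below everything that we use.

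## A2 Setup and activation clocks: preliminaries [Section 2]

Constants $C,c>0$, and those implicit in $O(\cdot)$, may depend on $p,H,\nu$, the $\lambda_i$, the $g_{ki}$ and any parameter declared fixed. They never depend on $\sigma$. Estimates hold for all sufficiently small $\sigma$, uniformly over the stated times.

### A2.1 Exact equations

Let $R_I$, for $I=(i_1,\dots,i_\nu)$, be the entries of $R=T-\widehat T$ in the bases $e_i^{(a)}$. Differentiating $L$ gives

$$
\dot x_{ki}^{(a)}=\sum_{I:\,i_a=i}R_I\prod_{b\ne a}\overline{x_{ki_b}^{(b)}} . \tag{4}
$$

Expanding $R$, this becomes

$$
\dot x_{ki}^{(a)}=\lambda_iF(x_{ki})^{(a)}-\sum_{j=1}^H x_{ji}^{(a)}\prod_{b\ne a}\langle u_k^{(b)},u_j^{(b)}\rangle . \tag{5}
$$

If $U$ collects all the weights, then $\dot L=-\|\dot U\|^2$. By Cauchy–Schwarz, $U$ moves at most $\sqrt{tL(0)}$ in time $t$, so the flow exists globally. Since $L$ is nonincreasing, $\widehat T$ stays bounded. By (4),

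$$
\frac{d}{dt}\|u_k^{(a)}\|^2=2\operatorname{Re}\sum_IR_I\prod_b\overline{x_{ki_b}^{(b)}},
$$

which does not depend on $a$. Hence, at all times,

$$
\|\widehat T\|_F=O(1),\qquad \|u_k^{(a)}\|^2-\|u_k^{(b)}\|^2=O(\sigma^2). \tag{6}
$$

Put $\kappa=2-2/\nu$, which exceeds $1$ because $\nu\ge3$. The product rule and the AM–GM inequality give

$$
DP(z)[h]=\langle F(z),h\rangle,\qquad \|F(z)\|^2\ge|P(z)|^\kappa . \tag{7}
$$

### A2.2 Proof of Lemma 1

Drop the edge indices and set $w=\operatorname{Re}P(\zeta)$. By (1) and (7),

$$
w'=\lambda\|F(\zeta)\|^2\ge\lambda|w|^\kappa,\qquad (|\zeta^{(a)}|^2)'=2\lambda w\quad\text{for every }a. \tag{8}
$$

**Step 1: divergence.** Suppose $\tau<\infty$. The function $w$ is nondecreasing. If it were bounded above, then $\zeta$ would be bounded on $[0,\tau)$ by (8), contradicting maximality. So $w\to+\infty$.

**Step 2: finiteness.** Almost surely the moduli $|g^{(a)}|$ are distinct, say with $|g^{(1)}|$ the smallest. By (8), $|\zeta^{(b)}|^2\ge|g^{(b)}|^2-|g^{(1)}|^2>0$ for $b\ne1$. Thus $w'\ge\lambda|F(\zeta)^{(1)}|^2\ge c$. If $\tau=\infty$, then $w$ eventually becomes positive. From then on, the positive function $w^{1-\kappa}$ has derivative at most $-\lambda(\kappa-1)$, which is impossible on a half-line.

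**Step 3: distinctness.** The existence time $\tau(g)$ is lower semicontinuous in $g$, hence measurable. For $r>0$, the function $r\zeta(r^{\nu-2}\theta)$ solves (1) with initial value $rg$. So $\tau(rg)=r^{2-\nu}\tau(g)$. Each set $\{\tau=s\}$ with $0<s<\infty$ therefore meets every ray from the origin at most once, and has measure zero. The clocks are independent with continuous distributions, so they are almost surely distinct. ∎

### A2.3 Two standard estimates

**Tracking.** Fix $\theta_0<\tau_{ki}$, and let $\theta_1\le\theta_0$, possibly depending on $\sigma$. Suppose that on $[0,\theta_1]$ we have $y_{ki}'=\lambda_iF(y_{ki})+O(\sigma)$ whenever $\|y_{ki}-\zeta_{ki}\|\le1$. Then

$$
y_{ki}=\zeta_{ki}+O(\sigma)\quad\text{on }[0,\theta_1]. \tag{9}
$$

Indeed, the two curves start at the same point, $\zeta_{ki}$ is bounded on $[0,\theta_0]$, and $F$ is Lipschitz on bounded sets. Grönwall's inequality bounds their distance by $C\sigma$ until it first reaches $1$, so it never does.

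**Damping.** Fix $\delta,m>0$. Suppose that on $[\theta-\delta,\theta]$ a scalar function $v=O(1)$ satisfies $\dot v=-\gamma v+O(\sigma^m)$, with a real, time-dependent $\gamma\ge c$. Variation of constants gives

$$
|v(\theta)|\le Ce^{-c\delta\sigma^{2-\nu}}+C\sigma^m=O(\sigma^m). \tag{10}
$$

## A3 Gradient flow follows the greedy matching: proofs [Section 3]

Fix an initialization with finite, distinct clocks, and fix a horizon $\Theta>0$.

### A3.1 The stopped flow

For each rejected edge, define

$$
\phi_{ki}(\theta)=
\begin{cases}
\big|(\|\zeta_{ki}\|^2)'(\theta)\big|,&\theta<d_{ki},\\
0,&\theta\ge d_{ki}.
\end{cases}
$$

By (2), $\zeta_{ki}$ is smooth on the compact interval $[0,d_{ki}]$, so $\phi_{ki}$ is integrable. Set

$$
W=\sum_{(k,i)\notin\mathcal M}\|y_{ki}\|^2,\qquad
B=1+\sum_{(k,i)\notin\mathcal M}\Big(\|g_{ki}\|^2+\int_0^\infty\phi_{ki}\,d\theta\Big). \tag{11}
$$

The constant $B$ does not depend on $\sigma$, and $W(0)<B$. Let $J_\sigma=[0,\theta_\sigma]$ be the largest initial subinterval of $[0,\Theta]$ on which $W\le B$. Either $\theta_\sigma=\Theta$ or $W(\theta_\sigma)=B$. On $J_\sigma$, every rejected edge has $\|x_{ki}\|\le\sqrt B\,\sigma$.

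We also write

$$
N_k=\max_a\|u_k^{(a)}\|,\qquad
\gamma_k^{(a)}=\prod_{b\ne a}\|u_k^{(b)}\|^2,\qquad
\pi_i=
\begin{cases}
P(x_{ki}),&\text{if }(k,i)\in\mathcal M,\\
0,&\text{if sector }i\text{ is unmatched}.
\end{cases}
$$

**Lemma 2 (Reduced equations).** *On $J_\sigma$, all $N_k$ and $\pi_i$ are $O(1)$, and*

$$
N_k\le|\pi_i|^{1/\nu}+C\sigma\qquad\text{for accepted }(k,i), \tag{12}
$$

$$
\widehat T=\sum_i\pi_iE_i+O(\sigma), \tag{13}
$$

$$
\dot x_{ki}=(\lambda_i-\pi_i)F(x_{ki})+O(\sigma N_k^{\nu-1})\qquad\text{for all }(k,i), \tag{14}
$$

$$
\dot x_{ki}^{(a)}=-\gamma_k^{(a)}x_{ki}^{(a)}+O(\sigma^{\nu-1})\qquad\text{for rejected }(k,i). \tag{15}
$$

*Proof.* Let $(k,i)$ be accepted, and choose $b$ minimizing $|x_{ki}^{(b)}|$. All other edges at $k$ are rejected, so $\|u_k^{(b)}\|^2\le|\pi_i|^{2/\nu}+B\sigma^2$. The balance law in (6) now gives (12).

The diagonal entry $\widehat T_{i\cdots i}=\sum_jP(x_{ji})$ equals $\pi_i+O(\sigma^\nu)$. It is bounded by (6), so $\pi_i=O(1)$. Matched atoms are then bounded by (12), and unmatched atoms have $N_k\le\sqrt B\,\sigma$.

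Each entry of $\widehat T$ is a sum of monomials $\prod_ax_{ki_a}^{(a)}$. Apart from the $\pi_i$, every such monomial contains a coordinate of a rejected edge. This proves (13). Substituting $R=\sum_i(\lambda_i-\pi_i)E_i+O(\sigma)$ into (4) proves (14).

For $j\ne k$ and any sector $l$, at least one of $(k,l)$ and $(j,l)$ is rejected. Hence

$$
\langle u_k^{(b)},u_j^{(b)}\rangle=\sum_l\overline{x_{kl}^{(b)}}\,x_{jl}^{(b)}=O(\sigma).
$$

If $(k,i)$ is rejected, every term of (5) other than the one with $j=k$ is therefore $O(\sigma^{\nu-1})$. This proves (15). ∎

In rescaled variables, (14) reads

$$
y_{ki}'=(\lambda_i-\pi_i)F(y_{ki})+O\big(\sigma(N_k/\sigma)^{\nu-1}\big). \tag{16}
$$

### A3.2 Accepted edges

**Lemma 3 (Accepted edges switch on at their clocks).** *Fix $\delta>0$. For $\theta\in J_\sigma$,*

$$
\begin{aligned}
N_k&=O(\sigma)&&\text{if }\theta\le\alpha_k-\delta,\\
\pi_i&=O(\sigma^\nu)&&\text{if }\theta\le\beta_i-\delta,\\
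\pi_i&=\lambda_i+O(\sigma)&&\text{if }\theta\ge\beta_i+\delta.
\end{aligned}
$$

*Proof.* The claims are immediate for unmatched atoms and sectors. Take an accepted edge $(k,i)$, so that $\alpha_k=\beta_i=\tau_{ki}$, and drop its indices.

**Step 1: before the clock.** We have $\pi=\sigma^\nu P(y)$ and $N/\sigma\le\|y\|+\sqrt B$. So (16) gives $y'=\lambda F(y)+O(\sigma)$ while $y$ lies in any fixed bounded set. By (9),

$$
y=\zeta+O(\sigma)\quad\text{on }J_\sigma\cap[0,\theta_0],\quad\text{for each fixed }\theta_0<\tau. \tag{17}
$$

This proves the first two claims.

**Step 2: a growth inequality.** Put $S=\|F(x)\|^2$ and $w=\operatorname{Re}\pi$. By (7) and (14),

$$
\dot\pi=S(\lambda-\pi)+O(\sigma N^{2\nu-2}),\qquad S\ge|\pi|^\kappa. \tag{18}
$$

If $w\ge\sigma^\nu$, then (12) gives $N\le C|\pi|^{1/\nu}$, so $N^{2\nu-2}\le C|\pi|^\kappa\le CS$. Consequently,

$$
\dot w\ge S(\lambda-w-C\sigma)\ge\tfrac\lambda4\,w^\kappa
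\qquad\text{whenever }\sigma^\nu\le w\le\lambda/2. \tag{19}
$$

**Step 3: after the clock.** Fix $A\ge1$ so large that

$$
\frac{4A^{1-\kappa}}{\lambda(\kappa-1)}\le\frac\delta2 .
$$

By Lemma 1, we can fix $\theta_0<\tau$ with $\operatorname{Re}P(\zeta(\theta_0))>A$. We may assume $\theta_\sigma\ge\tau+\delta$, since otherwise the third claim is vacuous. Then (17) gives $A\sigma^\nu\le w(\theta_0)<\lambda/2$.

By (19), $w$ increases from there until it reaches $\lambda/2$. Since $\nu(\kappa-1)=\nu-2$, the slow time this takes is at most

$$
\sigma^{\nu-2}\cdot\frac4\lambda\int_{A\sigma^\nu}^\infty r^{-\kappa}\,dr
=\frac{4A^{1-\kappa}}{\lambda(\kappa-1)}\le\frac\delta2 .
$$

Within $J_\sigma$, $w$ cannot fall below $\lambda/2$ again, because $\dot w>0$ at that level. Thus $S\ge(\lambda/2)^\kappa$ on $[\tau+\delta/2,\theta_\sigma]$. The error in (18) is $O(\sigma)$ because $N=O(1)$. Applying (10) to $v=\pi-\lambda$ on $[\theta-\delta/2,\theta]$ proves the third claim. ∎

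### A3.3 Rejected edges

**Lemma 4 (The flow is not stopped early).** *For all sufficiently small $\sigma$, $\theta_\sigma=\Theta$.*

*Proof.* Take a rejected edge $(k,i)$ and write $y=y_{ki}$. Define

$$
f_\sigma=\max\big\{0,\ (\|y\|^2)'-\phi_{ki}\big\}\ \text{ on }J_\sigma,
\qquad f_\sigma=0\ \text{ on }(\theta_\sigma,\Theta].
$$

We show that $\int_0^\Theta f_\sigma\,d\theta\to0$.

**Step 1: a bound valid at all times.** By (15), on $J_\sigma$,

$$
(\|y\|^2)'=-2\sigma^{2-\nu}\sum_a\gamma_k^{(a)}|y^{(a)}|^2+O(\|y\|)\le C\|y\|. \tag{20}
$$

Hence $0\le f_\sigma\le C\sqrt B$ on all of $[0,\Theta]$.

**Step 2: pointwise convergence.** Fix $\theta\in[0,\Theta]\setminus\mathcal T_*$. We claim that $f_\sigma(\theta)\to0$. Only those $\sigma$ with $\theta\in J_\sigma$ need to be considered. Since $\theta$ differs from $\alpha_k$ and $\beta_i$, there are three cases.

*Neither endpoint is taken: $\theta<d_{ki}$.* By Lemma 3, $N_k=O(\sigma)$ and $\pi_i=O(\sigma^\nu)$ on $[0,\theta]$. So (16) gives $y'=\lambda_iF(y)+O(\sigma)$ there. Since $\theta<\tau_{ki}$, (9) gives $y(\theta)\to\zeta_{ki}(\theta)$, and then also $y'(\theta)\to\zeta_{ki}'(\theta)$. Thus $(\|y\|^2)'(\theta)\to(\|\zeta_{ki}\|^2)'(\theta)\le\phi_{ki}(\theta)$.

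*Only the sector is taken: $\beta_i<\theta<\alpha_k$.* By Lemma 3, $N_k(\theta)=O(\sigma)$ and $\lambda_i-\pi_i(\theta)=O(\sigma)$. So (16) gives $y'(\theta)=O(\sigma)$, and $(\|y\|^2)'(\theta)\to0$.

*The atom is taken: $\theta>\alpha_k$.* Let $(k,l)$ be the accepted edge at $k$, and put $\delta=(\theta-\alpha_k)/2$. On $[\theta-\delta,\theta]$, Lemmas 2 and 3 give

$$
\gamma_k^{(a)}\ge|\pi_l|^2/N_k^2\ge c. \tag{21}
$$

Applying (10) to (15) gives $y(\theta)=O(\sigma^{\nu-2})$. By (20), $f_\sigma(\theta)\le C\|y(\theta)\|\to0$.

**Step 3: integration.** The set $\mathcal T_*$ is finite, so bounded convergence gives $\int_0^\Theta f_\sigma\,d\theta\to0$. Therefore

$$
\|y(\theta_\sigma)\|^2
=\|g_{ki}\|^2+\int_0^{\theta_\sigma}(\|y\|^2)'\,d\theta
\le\|g_{ki}\|^2+\int_0^\infty\phi_{ki}\,d\theta+o(1).
$$

Summing over the rejected edges and comparing with (11), we get $W(\theta_\sigma)\le B-1+o(1)$. For small $\sigma$ this excludes $W(\theta_\sigma)=B$, so $\theta_\sigma=\Theta$. ∎

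### A3.4 Completion of the proof

*Proof of Theorem 1.* By Lemma 1, almost every initialization has finite, distinct clocks. Given $K$, choose $\Theta$ with $K\subset[0,\Theta]$, and choose $\delta>0$ smaller than the distance from $K$ to $\mathcal T_*$. By Lemma 4, $K\subset J_\sigma$ for small $\sigma$. Lemma 3 then gives

$$
\pi_i(\theta)=\lambda_i\mathbf 1\{i\in\mathcal S(\theta)\}+O(\sigma)\qquad\text{uniformly on }K.
$$

By (13), $\widehat T^\sigma=\widehat T_*+O(\sigma)$ uniformly on $K$. The same bound holds for the loss, because $L_*=\frac12\|T-\widehat T_*\|_F^2$ and the map $X\mapsto\frac12\|T-X\|_F^2$ is Lipschitz on bounded sets. ∎

### A3.5 The sharper error

*Proof of Proposition 1.* It suffices to bound the tensor error locally uniformly on each connected component of $[0,\infty)\setminus\mathcal T_*$. On the first component, all $N_k$ are $O(\sigma)$ by Lemmas 3 and 4, so $\widehat T=O(\sigma^\nu)$.

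Any other component is an open interval, and the following estimates are locally uniform on it. Call atom $k$ *active* if $\alpha_k<\theta$ there. Active atoms satisfy (21), and the others have $N_k=O(\sigma)$.

Suppose that $x_{ki}=O(\sigma^m)$ for all rejected edges at active atoms. This holds with $m=1$. Consider (5) for such an edge. Inner products between distinct active atoms are $O(\sigma^m)$, so the target term and the terms from other active atoms are $O(\sigma^{m(\nu-1)})$. The terms from inactive atoms are $O(\sigma^\nu)$. By (10), we may replace $m$ by $\min\{m(\nu-1),\nu\}$. Doing this twice gives $m=\nu$, since $(\nu-1)^2\ge\nu$.

Inspecting monomials as in Lemma 2 now gives $\widehat T=\sum_{i\in\mathcal S(\theta)}\pi_iE_i+O(\sigma^\nu)$. Substituting this into (4) improves the error in (18) to $O(\sigma^\nu)$. One more application of (10) yields $\pi_i=\lambda_i+O(\sigma^\nu)$ for $i\in\mathcal S(\theta)$. ∎
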